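# The Mondrian Kernel at All Widths: Optimal Error in Every Dimension and Exact Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the uniform error of the Mondrian kernel (Balog et al., 2016) as an approximation to the Laplace kernel, for all kernel widths simultaneously. On a class of domains containing all axis-aligned boxes, we find the expected error up to an absolute constant, for every dimension and every number of trees. In high dimension or on large domains there is a sharp threshold for the number of trees, and it is the same for a whole range of widths as for the narrowest one. On a fixed box we find the asymptotic probability that the error exceeds a given level, including the leading constant.

## 1 INTRODUCTION

Random features make kernel methods scalable by replacing a kernel with an average of $M$ simple random kernels (Rahimi and Recht, 2007). Balog et al. (2016) built such an average $k_M$ for the Laplace kernel $k_\infty$ from $M$ independent Mondrian trees. Growing the trees further narrows the kernel, so one set of trees serves for many widths. For a fixed width, a bounded domain $\mathcal X\subset\mathbb R^D$ and $\delta>0$, their Proposition 2 states that

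$$\mathbb P\Big[\sup_{x,x'\in\mathcal X}|k_M(x,x')-k_\infty(x,x')|>\delta\Big]=O\big(M^{2/3}e^{-M\delta^2/(12D+2)}\big).\tag{1}$$

For small $\delta$, O'Reilly and Tran (2022) improved the denominator $12D+2$ to $4D+2$.

These bounds leave three questions open. First, they concern a width fixed in advance, whereas in practice the width is selected using the trees. Second, they do not determine how many trees are needed as the dimension or the domain grows. Third, they do not identify the true size of the probability in (1).

We answer these questions by proving:

- a bound that is uniform over all widths and holds on any bounded domain, with a lower bound that matches it on every box, for all $D$ and $M$ (Section 3);
- a sharp threshold for the number of trees (Section 4); and
- asymptotic equivalents for the probability in (1) and for its analogue over all widths (Section 5).

## 2 MONDRIAN PROCESS AND KERNEL

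### 2.1 TERMINOLOGY

A *box* $B=B_1\times\dots\times B_D$ is a product of compact intervals. Its *linear dimension* is $|B|=\sum_d|B_d|$. A *domain* is a nonempty bounded Borel subset of $\mathbb R^D$. We write
$$\mathrm{kl}(q\|p)=q\log\tfrac qp+(1-q)\log\tfrac{1-q}{1-p}.$$

### 2.2 MONDRIAN PROCESS

In the Mondrian process (Roy and Teh, 2009), a cell $B$ is cut in dimension $d$ at rate $|B_d|$, at a uniform location. The two halves then evolve independently. We assign points on a cut to its upper side and call a sample of the process a *tree*. We use three properties.

**(M1) Projectivity.** The restriction of the process to a box is a Mondrian process. In particular, the first cut of $B$ comes at an exponential time of rate $|B|$.

**(M2) Scaling.** Multiplying lengths by a constant and dividing times by it preserves the law.

**(M3) The cell of a point.** Fix $x_0$ and take a unit-rate Poisson process on $\{1,\dots,D\}\times\mathbb R\times[0,\infty)$. Jointly over all boxes $B\ni x_0$ and all $\lambda$, the events "$B$ is uncut at time $\lambda$" have the same law as the events "$\bigcup_d\{d\}\times B_d\times[0,\lambda]$ contains no point".

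To see (M3), read a point $(d,a,s)$ as a proposal to cut the cell of $x_0$ along $x_d=a$ at time $s$. Carry it out if this hyperplane meets the cell. This reproduces the cut rates of that cell. The fixed-time version is Proposition 1 of Mourtada et al. (2020).

### 2.3 MONDRIAN KERNEL

For $z=(x,x')$, let $f_{z,\lambda}$ indicate that $x$ and $x'$ share a cell at time $\lambda$, or equivalently that the box they span is uncut. The Mondrian kernel $k_M^\lambda(z)$ is the average of $f_{z,\lambda}$ over $M$ independent trees. Its mean is the Laplace kernel $k^\lambda_\infty(z)=e^{-\lambda\|x-x'\|_1}$, so the *lifetime* $\lambda$ is the inverse width.

Write $\operatorname{err}(z,\lambda)=k_M^\lambda(z)-k_\infty^\lambda(z)$. For a terminal lifetime $\Lambda>0$, define

$$\Delta_M=\sup_{z\in\mathcal X^2}|\operatorname{err}(z,\Lambda)|,\qquad \Delta_M^*=\sup_{0\le\lambda\le\Lambda}\ \sup_{z\in\mathcal X^2}|\operatorname{err}(z,\lambda)|.$$

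Equation (1) concerns $\Delta_M$. A bound on $\Delta_M^*$ also covers any lifetime in $[0,\Lambda]$ chosen after seeing the trees.

## 3 UNIFORM ERROR OVER ALL WIDTHS

### 3.1 MATCHING BOUNDS

The error has a local part, from fluctuations within one kernel width, and a global part, from the number of places where they can occur. We measure the local part by

$$\ell_M(B)=\sum_{d=1}^D\min\Big\{\Lambda|B_d|,\ \sqrt{\Lambda|B_d|/M}\Big\}.$$

**Definition 1.** Let the smallest box containing $\mathcal X$ have sides $a_d/\Lambda$. Let $\tau$ be the largest number in $[1/D,1]$ with $\sum_d\min(a_d,\tau)\le1$. The *tile* $Q$ of $\mathcal X$ is a box with sides $\min(a_d,\tau)/\Lambda$. Let $N$ be the least number of translates of $Q$ that cover $\mathcal X$. We call $\mathcal X$ *solid* if it is connected and contains a translate of $Q$.

Every box is solid. So is every connected domain containing a cube of side $1/(\Lambda D)$, and that cube is then its tile.

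**Proposition 1 (Optimal error).** *There are absolute constants $c,C>0$ with the following property. For any $D$, $M$, $\Lambda$ and domain $\mathcal X$, put*
$$\varepsilon_M=\min\Big\{1,\ \ell_M(Q)+\sqrt{\tfrac{\log N}{M}}\Big\}.$$

*(a) We have $\mathbb E\Delta_M^*\le C\varepsilon_M$, and $\mathbb P[\Delta_M^*>C\varepsilon_M+u]\le e^{-2Mu^2}$ for all $u>0$.*

*(b) If $\mathcal X$ is solid, then $\mathbb E\Delta_M\ge c\,\varepsilon_M$.*

*Proof.* See Supplements A.2 and A.3. ∎

On a solid domain, uniformity over all widths therefore costs at most an absolute constant factor.

The formula also shows when the dimension is irrelevant. Take $\Lambda=1$, $D\ge M\ge2$ and a box with sides $d^{-\nu}$. Up to constants depending only on $\nu$, the expected error is $M^{-1/2}$ for $\nu>2$, $M^{-1/2}\log M$ for $\nu=2$, and $M^{-(1-1/\nu)}$ for $1<\nu<2$.

### 3.2 NUMBER OF TREES

**Corollary 1.** *Let $\mathcal X$ be a connected domain containing a cube of side $1/(\Lambda D)$. There are absolute constants $c,C>0$ such that, for $0<\delta\le c$, $0<\eta\le1/4$ and*
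$$M_0=\frac{D+\log N+\log(1/\eta)}{\delta^2},$$
*$M\ge CM_0$ implies $\mathbb P[\Delta_M^*>\delta]\le\eta$, while $\mathbb P[\Delta_M>\delta]\le\eta$ implies $M\ge cM_0$.*

*Proof.* Here $\ell_M(Q)=\min\{1,\sqrt{D/M}\}$, so the first claim follows from Proposition 1(a).

For the second, $\mathcal X$ contains pairs with kernel values $1/2$ and $1/2+3\delta$. Hence $M$ coin flips distinguish these two biases with both error probabilities at most $\eta$. The data processing inequality gives
$$36M\delta^2\ge M\,\mathrm{kl}(\tfrac12+3\delta\|\tfrac12)\ge\mathrm{kl}(1-\eta\|\eta)\ge\tfrac14\log(1/\eta).$$
By the bounded differences inequality, $\mathbb E\Delta_M\le\delta+M^{-1/2}=O(\delta)$. For small $\delta$, Proposition 1(b) now gives $D+\log N=O(M\delta^2)$. ∎

For a cube of side $L\ge1/(\Lambda D)$ we have $(\Lambda DL)^D\le N\le\lceil\Lambda DL\rceil^D$. The necessary and sufficient number of trees is thus of order
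$$\frac{D\log(1+\Lambda DL)+\log(1/\eta)}{\delta^2}.$$
The explicit bound in the proof of (1) asks for at least order $(\Lambda LD^2+D\log(1/\eta))/\delta^2$ trees.

## 4 SHARP THRESHOLD

When the global part dominates, the constant can be found as well. Put $I(0)=0$ and
$$I(\delta)=\min_{0<p<1-\delta}\mathrm{kl}(p+\delta\|p),\qquad0<\delta<1.\tag{2}$$
This function increases continuously from $0$ to $\infty$. It satisfies $I(\delta)\ge2\delta^2$, and $I(\delta)\sim2\delta^2$ as $\delta\to0$ (Lemma 1).

**Proposition 2 (Sharp threshold).** *Consider any sequence of dimensions, lifetimes, connected domains and numbers of trees with $(\log N)/D\to\infty$ and $\liminf M/\log N>0$. Define $\delta_*$ by $MI(\delta_*)=\log N$. Then $\Delta_M/\delta_*\to1$ and $\Delta_M^*/\delta_*\to1$ in probability.*

*Proof.* See Supplement A.4. ∎

For cubes, the first condition says that $\Lambda DL\to\infty$. The threshold for accuracy $\delta$ is then
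$$M=\frac{D\log(\Lambda DL)}{I(\delta)}.$$
With a fixed factor more trees, all lifetimes up to $\Lambda$ are approximated to within $\delta$ with probability tending to one. With a fixed factor fewer, the approximation at $\Lambda$ alone fails with probability tending to one.

## 5 EXACT TAIL

We return to the regime of (1), where only $M$ grows. Let $\mathcal X$ be a box with sides $a_d/\Lambda>0$. Let $\omega$ be the convolution of the $D$ functions $s\mapsto(a_d-s)\mathbf 1\{0\le s\le a_d\}$, and put
$$\omega^*(r)=\int_r^\infty(r/s)^{2D}\omega(s)\,ds.$$
Let $p$ be the minimizer in (2), let $q=p+\delta$, and set
$$A=\frac{p}{\sqrt{qp^2+(1-q)(1-p)^2}},\qquad b=\frac{\delta^2}{p(1-p)^2}.$$

**Proposition 3 (Exact tail).** *Fix $\delta\in(0,1)$ and such a box with $\Lambda|\mathcal X|>\log2$. As $M\to\infty$,*
$$\mathbb P[\Delta_M>\delta]\sim A\,(bM)^{2D-1}e^{-MI(\delta)}\sum_{u\in\{p,1-p\}}u^{2D-1}\,\omega(-\log u),$$
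$$\mathbb P[\Delta_M^*>\delta]\sim A\,(bM)^{2D}e^{-MI(\delta)}\sum_{u\in\{p,1-p\}}u^{2D}\,\omega^*(-\log u).$$

*Proof.* See Supplement A.5. ∎

The two summands correspond to overestimating and underestimating the kernel. The second is positive because $p<1/2$. The exponent does not depend on $D$, and passing from one width to all widths multiplies the probability by a factor of order $M$. Enclosing a general domain in a box gives upper bounds of the same orders.

## 6 RELATED WORK

The closest results are (1) and its extensions. For STIT tessellations, which include the Mondrian process, O'Reilly and Tran (2022) prove the bound $O(M^{D+D/(2D+1)}e^{-M\delta^2/(4D+2)})$ for small $\delta$. Osborne and O'Reilly (2025) obtain the same rate for randomly rotated Mondrians. Both give upper bounds at a single lifetime.

For fixed $D$, general inequalities for classes of sets with polynomial entropy (Talagrand, 1994) yield tails $e^{-2M\delta^2}$ times a polynomial. That exponent alone should therefore not be regarded as new. Those inequalities do not supply the lower bounds or the constants found here.

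For random Fourier features, uniform bounds were sharpened by Sutherland and Schneider (2015) and Sriperumbudur and Szabó (2015). The latter obtain logarithmic dependence on the diameter. They assume a spectral measure with finite second moment, which excludes the Laplace kernel.

Our proofs adapt established methods. The upper bound uses chaining (Dudley, 1967). Combining a weak second-moment estimate with concentration is an idea of Frieze (1990), and Proposition 2 is a law of the type introduced by Erdős and Rényi (1970). Approximating a field near a high maximum by a sum of independent one-dimensional processes comes from work on scan statistics (Hogan and Siegmund, 1986; Loader, 1991; Siegmund and Yakir, 2000).

## 7 CONCLUSION

On solid domains, reusing Mondrian trees across widths costs only a constant factor in uniform error. In the regime of Proposition 2 it costs nothing to first order. We have not determined the error on arbitrary non-solid domains, or the leading tail constant on domains other than boxes.

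# Supplementary material

## A Proofs

By (M2) we take $\Lambda=1$. Positive constants $c,C$ may change from line to line. They are absolute in A.2 and A.3.

### A.1 Preliminaries

We use symmetrization and the inequalities of Chernoff, Hoeffding and Bernstein in their standard forms (Boucheron et al., 2013), together with the following two results.

*Bounded differences.* Suppose that replacing one tree changes $Y$ by at most $1/M$, as is true of any supremum of $|\operatorname{err}|$. Then $\mathbb Ee^{s(Y-\mathbb EY)}\le e^{s^2/(8M)}$ for all real $s$. Consequently, for such variables,
$$\mathbb P[\pm(Y-\mathbb EY)\ge u]\le e^{-2Mu^2},\qquad \mathbb E\max_{i\le n}Y_i\le\max_i\mathbb EY_i+\sqrt{\tfrac{\log n}{2M}}.\tag{3}$$

*Bousquet's inequality* (2002). Let $Z=\sup_g\sum_{m=1}^Mg(X_m)$, where the $X_m$ are i.i.d. and $g$ ranges over countably many centred functions with $|g|\le1$ and variance at most $\sigma^2$. For $v\ge M\sigma^2+2\mathbb EZ$ and $u>0$,
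$$\mathbb P[Z\ge\mathbb EZ+u]\le e^{-v\Phi(u/v)},\qquad\Phi(x)=(1+x)\log(1+x)-x.\tag{4}$$
We apply this to suprema over products of intervals, which reduce to countable suprema by right-continuity.

Since $\sum_{j\in\mathbb Z}e^{-|j|}<e$, we also have
$$\#\{j\in\mathbb Z^n:\|j\|_1\le R\}\le e^{R+n}.\tag{5}$$

**Lemma 1.** *The function $h(p)=\mathrm{kl}(p+\delta\|p)$ has a unique minimizer $p$. With $q=p+\delta$,*
$$\theta:=\log\frac{q(1-p)}{p(1-q)}=\frac{\delta}{p(1-p)},\qquad h''(p)=\frac{\delta^2}{p^2q}+\frac{\delta^2}{(1-p)^2(1-q)},$$
*and $\frac14e^{-2I(\delta)}\le p<\frac12<q$. The function $I$ is a convex increasing bijection from $[0,1)$ to $[0,\infty)$. It satisfies $2\delta^2\le I(\delta)\le4\delta^2/(1-\delta^2)$, and $I(\delta)\sim2\delta^2$ at zero.*

*Proof.* Differentiation gives the formula for $h''$ at every point, so $h$ is strictly convex. Its derivative runs from $-\infty$ to $\infty$, and $h'(p)=0$ is the identity for $\theta$.

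That identity says that the average of $1/(x(1-x))$ over $[p,q]$ equals its value at $p$. The function is therefore not monotone on $[p,q]$, which forces $p<1/2<q$. Hence $I(\delta)\ge\frac12\log(1/p)-\log2$. This bounds $p$ from below and, since $p<1-\delta$, shows that $I(\delta)\to\infty$ as $\delta\to1$.

Convexity of $I$ follows from joint convexity of $\mathrm{kl}$. The lower bound on $I$ is Pinsker's inequality. For the upper bound, use $\mathrm{kl}(x+\delta\|x)\le\delta^2/(x(1-x))$ at $x=(1-\delta)/2$. Finally, $I(\delta)\le\mathrm{kl}(\frac12+\delta\|\frac12)\sim2\delta^2$. ∎

### A.2 Upper bound

The first lemma handles the supremum over lifetimes. Call $z,w\in\mathbb R^{2D}$ *$v$-close* if, with probability at least $1-v$, we have $f_{z,\lambda}=f_{w,\lambda}$ for all $\lambda\le1$. By (M1), any $z$ and $w$ are $\|z-w\|_1$-close.

**Lemma 2.** *If $z_i,w_i$ are $v$-close for $i=1,\dots,n$, and $0<s\le1$, then*
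$$\mathbb E\max_i\sup_{\lambda\le1}|\operatorname{err}(z_i,\lambda)-\operatorname{err}(w_i,\lambda)|\le4\Big(sv+\frac{\log 8n}{sM}\Big).$$

*Proof.* Let $\mathcal A_i$ be the set of trees in which the two indicators differ for some $\lambda\le1$. Symmetrize with independent signs $\sigma_m$. The left side is at most $4/M$ times the expected maximum of the $2n$ variables
$$R=\sup_{\lambda\le1}\Big|\sum_{m\in\mathcal A_i}\sigma_mf^{(m)}_{z,\lambda}\Big|,\qquad z\in\{z_i,w_i\}.$$
Condition on the trees and order them by the time at which they separate $z$. Then $R$ is at most the largest absolute value of a simple random walk with $|\mathcal A_i|$ steps. Lévy's maximal inequality gives
$$\mathbb Ee^{sR}\le4\,\mathbb Ee^{s^2|\mathcal A_i|/2}\le4e^{Mvs^2}.$$
By Jensen's inequality, the expected maximum is at most $Mvs+s^{-1}\log8n$. ∎

**Lemma 3.** *If $\mathcal X$ is covered by $n$ boxes, each with $\ell_M\le\ell$, then $\mathbb E\Delta_M^*\le C(\ell+\sqrt{(\log n)/M})$.*

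*Proof.* Fix two of the boxes, $B$ and $B'$. Let $t_i$ be the nonzero side lengths of $B\times B'$. At level $j\ge0$, divide side $i$ into $\lceil Mt_i/4^j\rceil$ equal parts. This gives $n_j$ pieces of $\ell_1$-diameter at most $v_j$, where
$$n_j=\prod_i\lceil Mt_i/4^j\rceil,\qquad v_j=\sum_i\min(t_i,4^j/M).$$
For $z\in B\times B'$, let $z_j$ be the lower corner of a level-$j$ piece containing it. Once $n_j=1$, this is the lower corner $z_\infty$ of $B\times B'$.

Suppose $n_j\ge2$. There are at most $n_j^2$ links $(z_j,z_{j+1})$, and each is $5v_j$-close. By Lemma 2 with $s=2^{-j}$, the expected largest increment of $\operatorname{err}$ along them is at most
$$C\big(2^{-j}v_j+2^jM^{-1}\log n_j\big).\tag{6}$$

Next, $|\operatorname{err}(z,\lambda)-\operatorname{err}(z_0,\lambda)|\le F+v_0$. Here $F$ is the fraction of trees that, by time $1$, cut either $D$-dimensional factor of the level-$0$ piece. Since $\mathbb Ee^{MF}\le e^{2Mv_0}$, the expected maximum of $F$ over the pieces is at most $2v_0+M^{-1}\log n_0$. This is again of the form (6), with $j=0$.

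Now sum (6) over $j$. A side with $Mt_i=y$ contributes
$$\frac CM\sum_{j\ge0}\Big(2^{-j}\min(y,4^j)+2^j\log\lceil y/4^j\rceil\Big)\le\frac{C}M\min(y,\sqrt y).$$
Indeed, for $y\le1$ the sum equals $2y$. For $y>1$ its terms decay geometrically on both sides of $2^j\approx\sqrt y$. Therefore
$$\mathbb E\sup_{z\in B\times B',\,\lambda\le1}|\operatorname{err}(z,\lambda)-\operatorname{err}(z_\infty,\lambda)|\le C\ell.$$

If $n=1$, then $z_\infty$ has the form $(x,x)$ and its error vanishes. Otherwise apply Lemma 2 to $z_\infty$ and a pair $(x,x)$, with $v=1$ and $s=M^{-1/2}$. This gives $\mathbb E\sup_\lambda|\operatorname{err}(z_\infty,\lambda)|\le C/\sqrt M$. Taking the maximum over the $n^2$ pairs of boxes by (3) finishes the proof. ∎

*Proof of Proposition 1(a).* Apply Lemma 3 to the $N$ translates of $Q$. Then use $\Delta_M^*\le1$ and (3). ∎

### A.3 Lower bound

We treat the local and global parts in turn.

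**Lemma 4.** *If $\mathcal X$ contains a box $B$ with $|B|\le1$, then $\mathbb E\Delta_M\ge\ell_M(B)/55$.*

*Proof.* Translate so that $B=\prod_d[0,t_d]$. Let $F_d$ be the fraction of trees that do not separate $0$ from $t_de_d$. Put $y_d=t_d$ if $F_d>e^{-t_d}$, and $y_d=0$ otherwise.

By (M3), given $F=(F_d)$, the sets of trees counted by the $F_d$ are independent and uniform among sets of their sizes. Hence
$$\mathbb E[\operatorname{err}((0,y),1)\mid F]=\prod_{y_d>0}F_d-\prod_{y_d>0}e^{-t_d}\ge e^{-1}\sum_d(F_d-e^{-t_d})_+.$$

A centred binomial $Y$ with variance $v$ has $\mathbb EY^4\le v+3v^2$. By Hölder's inequality,
$$\mathbb EY_+=\tfrac12\mathbb E|Y|\ge\frac{v}{2\sqrt{1+3v}}\ge\tfrac14\min(v,\sqrt v).$$
The variance of $MF_d$ is at least $Mt_d/5$. Summing over $d$ gives $\mathbb E\Delta_M\ge\ell_M(B)/(20e)$. ∎

**Lemma 5.** *For every $K>0$, the domain contains $P\ge Ne^{-(K+2)/\tau}$ points at mutual $\ell_1$-distances greater than $K$.*

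*Proof.* Take a maximal such set, so that the balls of radius $K$ around its points cover $\mathcal X$. There are $n\le1/\tau$ coordinates with $a_d>\tau$. In every other coordinate, one side of $Q$ covers the whole range of $\mathcal X$.

In those $n$ coordinates, round the displacement from the centre of a ball to $\tau\mathbb Z^n$. The resulting integer vector has norm at most $K/\tau+n/2$. By (5), the part of $\mathcal X$ in each ball is covered by at most $e^{(K+2)/\tau}$ translates of $Q$. ∎

**Lemma 6.** *Let $0<p<q=p+\delta<1$, $r=\log(1/p)$, $\vartheta=\log\frac{q(1-p)}{p(1-q)}$ and $K>3r$. Suppose $\mathcal X$ is connected and contains $P$ points at mutual $\ell_1$-distances greater than $K$, where $\log P\ge M\,\mathrm{kl}(q\|p)+\vartheta\sqrt M$. Then*
$$\mathbb E\Delta_M\ge\delta\big(1-\sqrt{\rho/2}\big)-\frac2{\sqrt M},\qquad\rho=\frac{r}{(1-p)^2(K-3r)}.$$

*Proof.* Since $P\ge2$ and $\mathcal X$ is connected, each of the points has a partner in $\mathcal X$ at distance exactly $r$. Let $\xi_i$ indicate that the box spanned by the $i$th pair is uncut at time $1$. Then $\mathbb E\xi_i=p$.

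Two of these boxes lie at distance $g\ge K-2r$. In the smallest box containing both, cuts that hit at least one of them arrive at some rate $u\ge r$. The other cuts arrive at rate $g$ and separate the two boxes, which then evolve independently. Thus
$$\mathbb E\xi_i\xi_j=e^{-u-g}+\int_0^1ge^{-(u+g)s}e^{-2r(1-s)}\,ds\le p^2\frac g{g-r},$$
and so $\operatorname{Cov}(\xi_i,\xi_j)\le p^2r/(K-3r)$.

The likelihood ratio that changes the mean of $\xi_i$ from $p$ to $q$ in all trees is
$$L_i=\prod_{m=1}^M\Big(1+\frac{\delta(\xi_i^{(m)}-p)}{p(1-p)}\Big).$$
The covariance bound gives $\mathbb EL_iL_j\le e^{M\rho\delta^2}$ for $i\ne j$.

Let $G_i$ be the event that the empirical mean of $\xi_i$ lies within $M^{-1/2}$ of $q$. Chebyshev's inequality gives $\mathbb EL_i\mathbf 1_{G_i}\ge3/4$. On $G_i$ we have $L_i\le e^{M\mathrm{kl}(q\|p)+\vartheta\sqrt M}\le P$. Applying Cauchy–Schwarz to $\sum_iL_i\mathbf 1_{G_i}$ yields
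$$\mathbb P[\Delta_M\ge\delta-M^{-1/2}]\ge\frac{(3P/4)^2}{P^2+P^2e^{M\rho\delta^2}}\ge\tfrac14e^{-M\rho\delta^2}.$$
Comparison with (3) gives $\delta-M^{-1/2}-\mathbb E\Delta_M\le\sqrt{\rho\delta^2/2+(\log2)/M}$, which implies the claim. ∎

*Proof of Proposition 1(b).* Lemma 4 gives $\mathbb E\Delta_M\ge c\,\ell_M(Q)$, which suffices if $N=1$. If $N\ge2$, then $|Q|=1$ and the sides of $Q$ are at most $\tau$. Hence
$$\ell_M(Q)\ge\min\{1,(\tau M)^{-1/2}\}\ge M^{-1/2}.\tag{7}$$
If $\log N\le24/\tau$, this shows that $\varepsilon_M\le C\ell_M(Q)$, and we are done.

Otherwise, Lemma 5 with $K=10$ gives $\log P\ge\frac12\log N\ge12$. Take $p=1/2$ and $\delta=\frac14\min\{1,\sqrt{(\log P)/M}\}$. Then
$$M\,\mathrm{kl}(q\|p)+\vartheta\sqrt M\le4M\delta^2+8\delta\sqrt M\le\log P,$$
and $\sqrt{\rho/2}<1/2$. Lemma 6 gives $\delta/2\le\mathbb E\Delta_M+2/\sqrt M$. By (7) and Lemma 4, the right side is at most $C\,\mathbb E\Delta_M$. Thus $\mathbb E\Delta_M$ dominates both parts of $\varepsilon_M$. ∎

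### A.4 Sharp threshold

*Proof of Proposition 2.* Write $H=\log N$ and $\delta=\delta_*$. Since $H/M$ is bounded, $\delta$ stays away from $1$. Lemma 1 gives $2M\delta^2\le H\le CM\delta^2$, so $\sqrt{D/M}=o(\delta)$. Fix a small $\gamma>0$.

*Lower bound.* Apply Lemma 6 at level $(1-\gamma)\delta$, with $p$ the minimizer for that level. By Lemma 1, $c\le p<1/2$ and $\vartheta\le C\delta$. By convexity of $I$, the lemma's hypothesis holds once $\log P\ge(1-\gamma)H+C\sqrt H$.

For any fixed $K$, Lemma 5 provides $\log P\ge H-(K+2)D=(1-o(1))H$. Letting $K\to\infty$ after taking the limit, we obtain $\liminf\mathbb E\Delta_M/\delta\ge1-\gamma$. By (3), $(\Delta_M-\mathbb E\Delta_M)/\delta\to0$ in probability.

*Upper bound.* Fix $\kappa\in(0,1/2)$, to be chosen below. Put $\lambda_j=(1-\kappa)^j$, and let $J=O(H)$ be the first index with $\lambda_JN\le\kappa$. Split $[0,1]$ into the intervals $[\lambda_{j+1},\lambda_j]$ for $j<J$ and $[0,\lambda_J]$ for $j=J$.

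For each $j$, take a grid of cubes of side $\kappa/(D\lambda_j)$, and mark a point of $\mathcal X$ in every cube that meets $\mathcal X$. A *block* is the product of two marked cubes and the $j$th interval. Its *reference* $f_0$ is the indicator for the two marked points at lifetime $\lambda_j$. Call the block *near* if $\mathbb Ef_0\ge\kappa$.

For fixed $R$, an $\ell_1$-ball of radius $R/\lambda_j$ meets $e^{O(D)}$ cubes, by (5). Each translate of $Q$ lies in such a ball with $R=1$. The marked points of a near block are at most $\log(1/\kappa)/\lambda_j$ apart. Hence there are at most $e^{(2+o(1))H}$ blocks, and at most $e^{(1+o(1))H}$ near ones.

Every indicator $f$ in a block satisfies $\mathbb P[f\ne f_0]\le3\kappa$. To see this, note that each cube is cut by time $\lambda_j$ with probability at most $\kappa$. The marked points become separated during the $j$th interval with probability at most $\kappa$ as well:

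- For $j<J$, this follows from $e^{-(1-\kappa)x}-e^{-x}\le\kappa$ for $x\ge0$.
- For $j=J$, it holds because a connected set covered by $N$ translates of $Q$ has $\ell_1$-diameter at most $N$.

Put $g=f-f_0$ in near blocks and $g=f$ in the others, so that $\mathbb Eg^2\le4\kappa$. Let $Y$ be the supremum over a block of the absolute difference between the empirical and true means of $g$. Lemma 3, applied to the two cubes with terminal lifetime $\lambda_j$, gives $\mathbb EY\le C\sqrt{D/M}=o(\delta)$.

Apply (4) to the functions $\pm(g-\mathbb Eg)/2$. Eventually we may take $v=2M\kappa$. Since $\Phi(x)/x^2$ is decreasing,
$$\mathbb P[Y\ge\mathbb EY+\gamma\delta]\le\exp\Big(-2M\kappa\,\Phi\big(\tfrac{\gamma\delta}{4\kappa}\big)\Big)\le\exp\Big(-2M\delta^2\kappa\,\Phi\big(\tfrac{\gamma}{4\kappa}\big)\Big).$$
As $\kappa\to0$, we have $\kappa\Phi(\gamma/4\kappa)\to\infty$. We can therefore fix $\kappa$ so that this probability is at most $e^{-3H}$.

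By Chernoff's bound and convexity of $I$, the absolute error at a reference exceeds $(1+\gamma)\delta$ with probability at most $2e^{-(1+\gamma)H}$. Take a union bound over all blocks for $Y$, and over near blocks for the references. With probability tending to one, $\Delta_M^*\le(1+2\gamma+o(1))\delta$.

Since $\Delta_M\le\Delta_M^*$ and $\gamma$ was arbitrary, both limits follow. ∎

### A.5 Exact tail

Constants may now depend on $\delta$ and on $\mathcal X=\prod_d[0,a_d]$. The numbers $p,q,\theta$ are those of Lemma 1. Put
$$\alpha=\frac{1-q}{1-p}<1<\beta=\frac qp,\qquad\text{so that}\qquad\theta=\beta-\alpha=\log(\beta/\alpha),\quad b=\theta(1-\alpha).$$

The kernels depend on a pair only through the box it spans, so we may restrict to $\mathcal T_0=\{(x,x'):0\le x_d\le x'_d\le a_d\}$. We treat two cases together:

- for $\Delta_M$, let $\mathcal T=\mathcal T_0$, $\lambda=1$ and $n=2D$;
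- for $\Delta_M^*$, let $\mathcal T=\mathcal T_0\times[0,1]$, with last coordinate $\lambda$, and $n=2D+1$.

Write $|\cdot|$ for the maximum norm on $\mathbb R^n$, and put $r(t)=\lambda\|x-x'\|_1$ for $t\in\mathcal T$.

Let $\xi(t)$ be $f_{(x,x'),\lambda}$ for upper deviations, and $1-f_{(x,x'),\lambda}$ for lower deviations. After reflecting some coordinates, $\xi$ is nondecreasing in each of them. Define
$$\mu(t)=\mathbb E\xi(t),\qquad S(t)=\sum_m\xi^{(m)}(t),\qquad Z=S-M\mu,$$
and the events $E=\{\sup Z>M\delta\}$ and $E'=\{\inf Z<-M\delta\}$.

Let $\mathcal T'=\{t\in\mathcal T:|\mu(t)-p|\le p/2\}$. On this set $\mu$, $1-\mu$, $r$, $\lambda$, $\|x-x'\|_1$ and all partial derivatives $\mu_i$ are bounded below by positive constants.

**Lemma 7.**

*(i) For $t\in\mathcal T$, the probability that $\xi$ is not constant on $\{s\in\mathcal T:|s-t|\le\epsilon\}$ is at most $C\epsilon$.*

*(ii) For $t\in\mathcal T'$ and $s\in\mathcal T$, $\mathbb P[\xi(s)\ne\xi(t)]\ge c|s-t|$.*

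*(iii) On a cube of radius $\epsilon$ contained in $\mathcal T$, with probability at least $1-C\epsilon^2$, the function $\xi$ depends on at most one coordinate.*

*Proof.* (i) The function is constant unless a cube of radius $\epsilon$ around $x$ or $x'$ is cut by time $1$, or the separation time of $x,x'$ is within $\epsilon$ of $\lambda$. By (M1), each of these events has probability $O(\epsilon)$.

(ii) The probability is at least $|\mu(s)-\mu(t)|\ge c|r(s)-r(t)|$. This suffices if $r(s)<r(t)/2$, because $\mathcal T$ is bounded. Otherwise, both lifetimes and the linear dimensions of both boxes $B,B'$ are bounded below.

Let $\rho$ be the $\ell_1$-distance between the spatial parts of $s$ and $t$, and let $\hat B$ be the smallest box containing $B\cup B'$. Then $2|\hat B|-|B|-|B'|=\rho$, so we may assume $|\hat B|-|B|\ge\rho/2$. Let $\lambda_0$ be the smaller lifetime.

With probability at least $c\rho$, the first cut of $\hat B$ occurs before $\lambda_0/2$ and misses $B$. It then either cuts $B'$ or separates $B'$ from $B$. In both cases, with conditional probability at least $c$, the box $B$ stays uncut until time $1$ while $B'$ is cut by time $\lambda_0$. So the probability in (ii) is also at least $c\rho$. Finally, the lifetimes differ by at most $C(\rho+|r(s)-r(t)|)$.

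(iii) All boxes indexed by the cube share a point, so (M3) applies. The union of their Poisson regions, minus the intersection, has area $O(\epsilon)$. Membership in a region depends on two coordinates only in corner squares of total area $O(\epsilon^2)$. Except with probability $O(\epsilon^2)$, the first set contains at most one Poisson point and the corner squares contain none. ∎

The local limit of $Z$ is built from the following process. Let $W:\mathbb R\to\mathbb R$ be right-continuous, with $W(0)=0$, slope $-1$, and upward unit jumps at Poisson rate $\alpha$ on $(0,\infty)$ and $\beta$ on $(-\infty,0)$. It tends to $-\infty$ in both directions. Its maximum is attained at a jump $\hat v$, which is almost surely unique because no two jumps are an integer distance apart.

**Lemma 8.** *For every bounded interval $U$, $\mathbb E[e^{\theta W(\hat v)};\,\hat v\in U]=b|U|$.*

*Proof.* By the Mecke formula (Last and Penrose, 2017, Theorem 4.1), we may insert a jump at $v$ and integrate over $v\in U$ against the jump intensity. For $v>0$, the intensity is $\alpha$ and the insertion raises $W(v)$ by one, giving a factor $\alpha e^\theta=\beta$. For $v<0$, the intensity is $\beta$ and $W(v)$ is unchanged.

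The remaining weight $e^{\theta W(v)}$ has mean one, since $\alpha(e^\theta-1)=\beta(1-e^{-\theta})=\theta$. Tilting by it makes the jump rate $\beta$ to the left of $v$ and $\alpha$ to the right. Writing $\Pi_a$ for a Poisson counting process of rate $a$, the integrand is therefore
$$\beta\ \mathbb P[\Pi_\alpha(s)<s\ \ \forall s>0]\ \ \mathbb P[s-\Pi_\beta(s)<1\ \ \forall s>0].$$
The first probability is $1-\alpha$, by the ballot theorem (Takács, 1967). The martingale $e^{\theta(s-\Pi_\beta(s))}$ has no upward jumps and tends to zero, so optional stopping shows that the second is $1-e^{-\theta}$. The product is $\theta(1-\alpha)=b$. ∎

Let $\hat t$ be the lexicographically first maximizer of the upper semicontinuous envelope of $Z$. Let $(W_i,\hat v_i)$, $i\le n$, be independent copies of $(W,\hat v)$.

**Lemma 9.** *Let $M\to\infty$, $k/M\to q$ and $t\to t_0$, where $t_0$ is interior to $\mathcal T$ and $\mu(t_0)=p$. Conditionally on $S(t)=k$, the probability of $E'$ tends to zero, and*
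$$\Big(M(\hat t-t),\ \sup Z-Z(t)\Big)\ \Rightarrow\ \Big(\big(\hat v_i/\mu_i(t_0)\big)_{i\le n},\ \sum_iW_i(\hat v_i)\Big).$$

*Proof.* Condition further on which $k$ trees have $\xi(t)=1$. The trees remain independent. Divide $\mathcal T$ by a grid of mesh $1/M$ and choose a point $s$ in each piece. By Lemma 7(i), the maximum and minimum of $\xi$ on the piece differ from $\xi(s)$ with conditional probability $O(1/M)$. Also, $M\mu$ varies by $O(1)$ on the piece.

*The opposite deviation.* We have
$$\mathbb E[Z(s)\mid S(t)=k]=(k-M\mu(t))\big(\mathbb P[\xi(s)=1\mid\xi(t)=1]+\mathbb P[\xi(s)=0\mid\xi(t)=0]-1\big).$$
The last factor is at least $\mathbb P[\xi(s)=\xi(t)]-1\ge e^{-|\mathcal X|}-1$. So the conditional mean is eventually at least $-M\delta+cM$. Apply Hoeffding's inequality to the minima of $\xi$ on each of the $O(M^n)$ pieces. A union bound shows that $E'$ has conditional probability tending to zero.

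*Localization.* Put $\alpha'=(1-k/M)/(1-\mu(t))\to\alpha$ and $\beta'=k/(M\mu(t))\to\beta$. With $j=M|s-t|$, Lemma 7(ii) gives
$$\mathbb E[Z(s)-Z(t)\mid S(t)=k]=-M\big((1-\alpha')\mathbb P[\xi(s)>\xi(t)]+(\beta'-1)\mathbb P[\xi(s)<\xi(t)]\big)\le-cj.$$
Replace each $\xi^{(m)}(s)$ by its maximum on the piece. This bounds the supremum of $Z-Z(t)$ there by a sum of independent bounded variables with mean at most $C-cj$. By Lemma 7(i), its variance is at most $C(j+1)$.

For large $j$, Bernstein's inequality shows that this sum is nonnegative with probability at most $e^{-cj}$. Only $O(j^n)$ pieces lie within $j/M$ of $t$. Hence
$$\lim_{R\to\infty}\limsup_{M\to\infty}\mathbb P[M|\hat t-t|>R\mid S(t)=k]=0.$$

*Local limit.* Fix $R$ and consider $t+v/M$ with $|v|\le R$. By Lemma 7(iii), with probability $1-O(1/M)$, each $\xi^{(m)}$ is constant there or switches once along a single coordinate.

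For $u>0$, monotonicity shows that a tree with $\xi(t)=0$ switches between $t$ and $t+ue_i/M$ with probability
$$\frac{\mu(t+ue_i/M)-\mu(t)}{1-\mu(t)}.$$
Similarly, a tree with $\xi(t)=1$ switches between $t-ue_i/M$ and $t$ with probability $(\mu(t)-\mu(t-ue_i/M))/\mu(t)$.

By Poisson approximation for independent rare events, the switch locations converge in total variation to independent Poisson processes. Their rates are $\alpha\mu_i(t_0)$ on the positive half-axes and $\beta\mu_i(t_0)$ on the negative ones. The drift $M(\mu(t+v/M)-\mu(t))$ converges uniformly to $\sum_i\mu_i(t_0)v_i$.

Thus the envelope of $Z(t+v/M)-Z(t)$ can be coupled with $\sum_iW_i(\mu_i(t_0)v_i)$ so that their difference tends to zero in probability, uniformly on $|v|\le R$. Localization and uniqueness of the limiting maximizer give the claim. ∎

*Proof of Proposition 3.* We integrate over the location of the maximum. Put
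$$V=M^n\operatorname{vol}\{t\in\mathcal T:|t-\hat t|\le1/(2M)\}.$$
Since $\mathcal T$ is a convex body, $c\le V\le1$. Moreover, $V=1$ when $\hat t$ is at least $1/(2M)$ from the boundary. By Fubini's theorem,
$$\mathbb P[E]=M^n\int_{\mathcal T}\sum_k\mathbb P[S(t)=k]\,g(t,k)\,dt,\tag{8}$$
where
$$g(t,k)=\mathbb E\big[V^{-1}\mathbf 1\{E,\ |t-\hat t|\le1/(2M)\}\bigm|S(t)=k\big].$$

*Domination.* The function $\psi(x)=\log(1-x+xe^\theta)-\theta x$ is strongly concave on $[0,1]$. Lemma 1 gives $\psi'(p)=0$ and $\theta\delta-\psi(p)=I(\delta)$. Hence
$$\mathbb Ee^{\theta(Z(t)-M\delta)}\le e^{-MI(\delta)-cM(\mu(t)-p)^2}.\tag{9}$$
By Lemma 7(i), the same bound holds up to a constant factor for the supremum of $Z$ within $1/M$ of $t$. So $\mathcal T\setminus\mathcal T'$ contributes only $O(M^ne^{-MI(\delta)-cM})$ to (8).

For $t\in\mathcal T'$, put
$$y=k-M(\mu(t)+\delta),\qquad\zeta=(k-Mq)/\sqrt M.$$
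The binomial law of $S(t)$, tilted by $e^{\theta S(t)}$, has all its masses at most $C/\sqrt M$. Thus (9) gives
$$\mathbb P[S(t)=k]\le CM^{-1/2}e^{-MI(\delta)-\theta y-c(\zeta-y/\sqrt M)^2}.$$
On the event defining $g$, at least $-y-C$ of the $\xi^{(m)}$ are nonconstant within $1/M$ of $t$. By Lemma 7(i), their number has bounded conditional exponential moments of every fixed order. Hence $g(t,k)\le C\min(1,e^{2\theta y})$, and
$$\sqrt M\,e^{MI(\delta)}\,\mathbb P[S(t)=k]\,g(t,k)\le Ce^{-c|y|-c|\zeta|}.\tag{10}$$

*Passing to the limit.* Write $t=(w,t_n)$. For each $w$ and $k$, change variables from $t_n$ to $y$, with Jacobian $1/(M\mu_n(t))$. The sum over $k$ is $\sqrt M$ times the integral of a step function of $\zeta$. Up to $o(1)$, the ratio $\mathbb P[E]/(M^{n-1}e^{-MI(\delta)})$ is therefore the integral over $(w,y,\zeta)$ of the left side of (10) divided by $\mu_n(t)$. The integrand is zero where there is no corresponding $t\in\mathcal T'$.

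Fix $(w,y,\zeta)$. Then $\mu(t)\to p$. If no point $t_0=(w,\cdot)$ of $\mathcal T$ has $\mu(t_0)=p$, the integrand is eventually zero. The $w$ for which $t_0$ lies on the boundary form a null set, since they lie in finitely many hyperplanes. For interior $t_0$, Taylor expansion gives
$$M\,\mathrm{kl}(k/M\|\mu(t))=MI(\delta)+\tfrac12h''(p)\zeta^2+\theta y+o(1).$$
By Stirling's formula and Lemma 9, for almost every $y$ the integrand converges to
$$\frac{e^{-h''(p)\zeta^2/2-\theta y}}{\mu_n(t_0)\sqrt{2\pi q(1-q)}}\ \mathbb P\Big[\sum_iW_i(\hat v_i)>-y,\ \ |\hat v_i|\le\tfrac12\mu_i(t_0)\ \ \forall i\Big].$$

The bound (10) justifies dominated convergence. By Lemma 8, integrating $e^{-\theta y}$ times this probability over $y$ gives $\theta^{-1}\prod_ib\mu_i(t_0)$. Integrating over $\zeta$ as well, we obtain
$$\lim_{M\to\infty}\frac{\mathbb P[E]}{M^{n-1}e^{-MI(\delta)}}=\frac{b^n}{\theta\sqrt{q(1-q)h''(p)}}\int\prod_{i<n}\mu_i(t_0)\,dw.\tag{11}$$
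By Lemma 1, the factor before the integral equals $Ab^{n-1}$.

*The remaining integral.* At $t_0$ we have $e^{-r}=u$, where $u=p$ for upper deviations and $u=1-p$ for lower deviations. Each spatial derivative $\mu_i(t_0)$ equals $\lambda u$. Under Lebesgue measure on $\mathcal T_0$, the length $\|x-x'\|_1$ has density $\omega$.

- For $\Delta_M$ we have $\lambda=1$, so the integral is $u^{2D-1}\omega(-\log u)$.
- For $\Delta_M^*$ we have $w=(x,x')$ and $\lambda=(-\log u)/\|x-x'\|_1\le1$, so the integral is $u^{2D}\omega^*(-\log u)$.

Finally, repeat the argument with $E\cap E'$ in place of $E$. The bound (10) still holds, and Lemma 9 shows that the limit is zero. The contributions (11) of upper and lower deviations therefore add, which gives both formulas. ∎
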